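# Optimal path following for $\ell_2$-regularized M-estimation under the Polyak–Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Liu [2023] approximate the $\ell_2$-regularized solution path of a possibly nonconvex loss whose regularized objectives satisfy the Polyak–Łojasiewicz (PL) inequality. They also ask how many gradient or Newton steps an $\epsilon$-suboptimal path requires. We determine the dimension-free oracle complexity of the PL problem when the PL constant is the one that convexity would give, the loss has a minimizer of bounded norm, and its $q$th derivative is Lipschitz. For small $\epsilon$, the entire path costs $\Theta(\epsilon^{-1/q})$ queries of order $q$, even for randomized algorithms. This is $\Theta(\epsilon^{-1})$ for gradients and $\Theta(\epsilon^{-1/2})$ for Hessians. In particular, warm-started gradient descent is optimal on this class. We also find the order of the cost for paths truncated at a small regularization weight. Finally, we show that linear interpolation can fail on this class. At a fixed accuracy, and with no uniform bound on smoothness, it can need arbitrarily many pieces while a bounded number of constant pieces suffices.

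## 1 Introduction

Tuning a ridge penalty calls for approximate minimizers of
$$F_\lambda(\theta)=L(\theta)+\tfrac{\lambda}{2}\|\theta\|^2 \tag{1}$$
over a whole range of weights $\lambda$. Here $L$ is a loss function and $\|\cdot\|$ is the Euclidean norm. A path following algorithm visits a grid of weights, starts each problem from the previous solution, and interpolates the results.

Zhu and Liu [2023] design the grid and the stopping rule together. For convex losses they reach accuracy $\epsilon$ with $O(\epsilon^{-1/2})$ grid points and linear interpolation. Their Section 3 replaces convexity by a PL inequality for every $F_\lambda$. There they switch to constant interpolation, citing technical reasons, and prove finite termination without a rate. They close by conjecturing costs of $O(\epsilon^{-1}\ln\epsilon^{-1})$ gradient steps and $O(\epsilon^{-1/2})$ Newton steps, and by asking for lower bounds.

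We answer the lower bound question for their PL class, with the PL constant that convex losses have. Suppose that the $q$th derivative of $L$ is $H$-Lipschitz and that $L$ has a minimizer of norm at most $R$. Under the conditions on the parameters in Theorem 1, the minimax number of queries needed to cover all $\lambda\ge\lambda_{\min}$ is of order
$$\mathcal N=R\left(\frac{H}{\sqrt{\lambda_*\epsilon}}\right)^{1/q},\qquad \lambda_*=\max\{\lambda_{\min},\,\epsilon/R^2\}. \tag{2}$$
Theorem 1 gives the lower bound and Theorem 2 the upper bound. For $\lambda_{\min}=0$ and $q=1,2$, the two conjectured exponents are therefore the minimax exponents of this class. Theorem 3 shows that the switch to constant interpolation is needed if the grid size is not to depend on smoothness.

Much of the earlier work on approximate paths counts grid points. Giesen et al. [2012] prove matching bounds of order $\epsilon^{-1/2}$ for concavely parameterized problems, and Ndiaye et al. [2019] refine the upper bound for structured losses. Zhu and Liu [2021] count steps, and obtain the two rates above for specific algorithms on convex losses. Liu and Grigas [2023] bound the number of Hessian evaluations for convex problems with $\lambda_{\min}>0$. These papers do not prove lower bounds on derivative queries.

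The closest lower bounds concern a single objective. Yue et al. [2023] show that gradient descent is optimal among deterministic first-order methods on smooth PL functions, and Masiha et al. [2026] give first-order lower bounds for other PL exponents. Carmon et al. [2020] give tight bounds of every order for finding stationary points. We borrow their gated chain and their use of random rotations [see also Woodworth and Srebro, 2017].

Two obstacles separate those results from (2). First, adding a ridge term can destroy the PL property, whereas we need it for every $\lambda>0$ with no loss in the constant. Second, for fixed $\lambda>0$, gradient descent solves one smooth PL problem in $O(\ln\epsilon^{-1})$ steps [Polyak, 1963]. A polynomial bound for fixed $\lambda_{\min}$ must therefore show that work at one weight does not help at the others.

Section 2 states the lower bound and a matching algorithm. Section 3 treats linear interpolation, and Section 4 discusses the scope of the results. The proofs are in the supplementary material.

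## 2 Optimal path following algorithms

Write $V(\lambda)=\min_\theta F_\lambda(\theta)$. The basic assumption is
$$F_\lambda(\theta)-V(\lambda)\le\frac{\|\nabla F_\lambda(\theta)\|^2}{2\lambda}\qquad\text{for all }\theta\text{ and all }\lambda>0. \tag{3}$$
Every differentiable convex loss satisfies (3). With $\lambda=1/(e^t-1)$, the scaled objective $f_t$ of Zhu and Liu [2023] is $F_\lambda/(1+\lambda)$, and (3) is exactly their condition (16) with PL constant $e^{-t}$.

For an integer $q\ge1$, let $\mathcal L_q(H,R)$ be the class of losses, in any dimension, that

- satisfy (3),
- have a global minimizer of norm at most $R$, and
- have a $q$th derivative that is $H$-Lipschitz in operator norm.

A *query of order $q$* returns $L,\nabla L,\dots,\nabla^qL$ at one point. An algorithm knows $q,H,R,\epsilon$ and $\lambda_{\min}\ge0$, and is charged only for queries. Its output $\tilde\theta(\cdot)$ is an *$\epsilon$-path* if
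$$F_\lambda(\tilde\theta(\lambda))-V(\lambda)\le(1+\lambda)\epsilon\qquad\text{for all positive }\lambda\ge\lambda_{\min}. \tag{4}$$
This is the error criterion of Zhu and Liu, with $\lambda_{\min}=1/(e^{t_{\max}}-1)$. No particular form is imposed on $\tilde\theta$.

**Theorem 1.** *For each $q\ge1$ there are constants $c,C>0$ with the following property. Suppose that $\lambda_{\min}\le1$, $\epsilon\le cR^2$ and $\mathcal N\ge C$. If $q=1$, suppose also that $\lambda_{\min}\le H/2$. Then, in sufficiently high dimension, there is a distribution on infinitely differentiable losses in $\mathcal L_q(H,R)$ under which every randomized algorithm making at most $c\mathcal N$ queries returns an $\epsilon$-path with probability at most $1/10$. This holds even if each query returns derivatives of all orders.*

In the hard loss, one coordinate $x$ acts as a clock that advances as $\lambda$ decreases. Its range contains many disjoint windows. As $x$ crosses a window, a chain of hidden directions is switched on one link at a time, and then switched off in reverse order. The gradual switching preserves (3) at every weight. A query exposes at most one new link, and only in the window that it visits, so the costs of the windows add up.

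For $q=1$ the bound factors as $\mathcal N=(H/\lambda_*)\cdot R\sqrt{\lambda_*/\epsilon}$. The second factor is the order of the number of grid points between $\lambda_*$ and $2\lambda_*$. Thus the full condition number must be paid once per grid point.

The matching algorithm follows the design of Zhu and Liu [2023]: it stops on a small gradient and takes a step in $\lambda$ inversely proportional to $\|\theta_k\|$. In addition, it keeps a Taylor model across grid points for as long as the model is accurate. Regularized Taylor steps appear in Birgin et al. [2017], and reuse of derivatives in Doikov et al. [2023]. The norm penalty in line 3(b) is the device of Ekeland [1974].

Let $T_z$ be the Taylor polynomial of $L$ of order $q$ at $z$, and put
$$G=\|\nabla L(0)\|,\qquad\gamma(\lambda)=\tfrac12\sqrt{\lambda\epsilon},\qquad r(\lambda)=\left(\frac{\gamma(\lambda)}{4H}\right)^{1/q}.$$

---

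**Algorithm 1.** Path following with a reusable Taylor model.

1. Query at $z=0$. Set $\theta_0=0$, $\lambda_0=\max\{\lambda_*,4G^2/\epsilon\}$ and $k=0$.
2. If $\lambda_k=\lambda_*$, set $N=k$ and go to line 5. Otherwise set $\theta=\theta_k$ and
$$\lambda=\lambda_{k+1}=\max\{\lambda_*,\ \lambda_k/2,\ \lambda_k-\gamma(\lambda_k)/\|\theta_k\|\},$$
omitting the last entry if $\theta_k=0$.
3. Perform (a) and (b), and repeat until (b) ends with $\|\theta-z\|<r(\lambda)$.
   - (a) If $\|\theta-z\|\ge r(\lambda)$, set $z=\theta$ and query at $z$.
   - (b) Replace $\theta$ by a minimizer of $T_z(v)+\frac\lambda2\|v\|^2+\frac{\gamma(\lambda)}2\|v-\theta\|$ over $\|v-z\|\le r(\lambda)$.
4. Set $\theta_{k+1}=\theta$, increase $k$ by one, and return to line 2.
5. Output $\tilde\theta=0$ on $(\lambda_0,\infty)$, $\tilde\theta=\theta_k$ on $(\lambda_{k+1},\lambda_k]$ for $k<N$, and $\tilde\theta=\theta_N$ on $(0,\lambda_N]$.

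---

**Theorem 2.** *Let $L\in\mathcal L_q(H,R)$, $\epsilon>0$ and $\lambda_{\min}\ge0$. Algorithm 1 returns an $\epsilon$-path with $N\le70\sqrt{GR/\epsilon}$. It makes at most $1+C\mathcal N$ queries of order $q$, where $C$ depends only on $q$.*

*If $q=1$ and $\lambda_*\le H$, the same conclusions hold when line 3 is replaced by gradient descent on $F_\lambda$ with step size $1/(H+\lambda)$, stopped once $\|\nabla F_\lambda\|\le\gamma(\lambda)$.*

The main estimate is that the iterates travel a distance $O(R)$ while $\lambda$ is halved. A new query is needed only after they have travelled a distance $r(\lambda)$.

For fixed $H$ and $R$, under the conditions of Theorem 1, the two theorems give the following minimax orders.

| Smoothness and oracle order | Entire path | $\lambda_{\min}\ge\epsilon/R^2$ |
|---|---|---|
| $q=1$ | $\epsilon^{-1}$ | $(\lambda_{\min}\epsilon)^{-1/2}$ |
| $q=2$ | $\epsilon^{-1/2}$ | $(\lambda_{\min}\epsilon)^{-1/4}$ |
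| general $q$ | $\epsilon^{-1/q}$ | $(\lambda_{\min}\epsilon)^{-1/(2q)}$ |

Theorem 1 also separates (3) from convexity. For a convex loss with $q=1$, line 3 can be replaced by the accelerated method of Nesterov [2004]. It meets the gradient tolerance in $O(\sqrt{1+H/\lambda}\,\ln(2+H/\lambda))$ steps per grid point. The grid count (S7) then gives $O(\epsilon^{-1/2}\ln^2\epsilon^{-1})$ gradients for the entire path. Under (3) alone, order $\epsilon^{-1}$ is necessary.

## 3 Linear interpolation for nonconvex loss functions

The number of constant pieces in Theorem 2 does not depend on $H$. For convex losses, the number of linear pieces in Theorem 4 of Zhu and Liu [2023] is likewise free of smoothness constants. No such bound holds for linear pieces under (3), even if the exact path is that of a fixed ridge regression problem.

**Theorem 3.** *There are $\epsilon_0>0$ and a strongly convex quadratic $L_0$ on $\mathbb R^3$ such that, for every $n$, some infinitely differentiable loss $L$ has the following properties.*

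1. *For each $q$, $L\in\mathcal L_q(H,2)$ for some $H$ depending on $n$ and $q$. Also $\|\nabla L(0)\|\le2$.*
2. *$L$ has the same solution path and the same optimal values $V(\lambda)$ as $L_0$.*
3. *If $\lambda_{\min}\le1$, no continuous $\epsilon_0$-path for $L$ traces a polygonal line with at most $n$ segments over $1\le\lambda\le2$.*

The knots may be placed anywhere, and their values need not lie on the exact path. The parameterization, by $\lambda$ or by $t$, is irrelevant. In contrast, Theorem 2 gives $N\le140/\sqrt\epsilon$ for all of these losses.

The proof surrounds the ridge path by a steep valley whose floor is a curved cone. The only line segments on that cone are radial, and the path does not move radially.

## 4 Discussion

On $\mathcal L_q(H,R)$, in the range of Theorem 1, the combination of a grid, warm starts and a gradient stopping rule attains the optimal query complexity up to a factor depending only on $q$.

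The results have three limitations. The hard losses in Theorem 1 are nonconvex and high-dimensional, so it gives no lower bound for convex losses or in fixed dimension. For $q\ge2$ we count queries and not the cost of line 3(b), and we make no claim about undamped Newton iterations. Finally, Theorem 1 remains valid for every PL constant smaller than that in (3), but it need not be tight there.

# Supplementary Material

## 1 The hard loss and supporting lemmas

**Fixed functions and constants.** Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. The *gate* $\Psi(s)=S(4s-1)$ vanishes for $s\le1/4$ and equals one for $s\ge1/2$. Let $\kappa=\max\Psi'\ge4$. Fix an odd $C^\infty$ function $\sigma$ with $0\le\sigma'\le1$, equal to the identity on $[-8,8]$ and constant on $[9,\infty)$. Then $|\sigma(s)|\le\min\{|s|,9\}$.

Put $c_0=10^{-5}\kappa^{-4}$, and fix $\ell$ so large that
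$$c_0\ell^2>204\kappa^2,\qquad \max|(S^2)''|\le\ell^2/28. \tag{S1}$$
Then $\eta=\kappa/(4\ell)$ satisfies $\eta^2\le c_0/100$ and $10\eta\le c_0\ell/2$. All of these are absolute constants.

**Windows.** The construction has two parameters $\mu,D>0$. Let
$$m=\max\{1,\lfloor c_0/\mu\rfloor\},\quad W=m\ell,\quad K=\lfloor D/(20W)\rfloor,\quad M=Km,$$
and assume that $K\ge1$. Note that
$$m\mu\ge c_0/2\ \text{ always},\qquad m\mu\le c_0\ \text{ if }m\ge2. \tag{S2}$$
For $1\le k\le K$ and $1\le i\le m$, set
$$x_k=D/4+5W(k-\tfrac12),\qquad b_{k,i}(x)=S\big(2m+1-i-|x-x_k|/\ell\big).$$
These functions are smooth and have the following properties.

- $b_{k,i}=1$ for $|x-x_k|\le W$, and $b_{k,i}=0$ for $|x-x_k|\ge2W$. So all supports lie in $(D/4,D/2)$, and near any $x$ at most one $k$ contributes, namely that of the nearest center.
- $b_{k,i+1}(x)>0$ implies $b_{k,i}(x)=1$.
- At each $x$, at most one $b_{k,i}$ has a nonzero derivative of any positive order. Also $|b_{k,i}'|\le\eta$.

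**The loss.** Let $u_{k,i}\in\mathbb R^d$ be $M$ orthonormal vectors. Write $y_{k,i}=\langle u_{k,i},y\rangle$ and $b(x)=\sum b_{k,i}(x)u_{k,i}$. Let $B=20\kappa m$ and $\chi(y)=1-S(\|y\|/B-1)$. With the convention $\Psi(y_{k,0})=1$, define on $\mathbb R\times\mathbb R^d$
$$
\begin{aligned}
Q(x,y)&=\sum_{k,i}b_{k,i}(x)\,\Psi(y_{k,i-1})\,\sigma(y_{k,i}), & P&=\tfrac12\|b(x)\|^2-\chi(y)Q,\\
h&=\tfrac12\|y\|^2+P, & L&=\tfrac\mu2(x-D)^2+h.
\end{aligned}\tag{S3}
$$
We compare $h$ with the ungated function $h^\circ=\frac12\|y-b(x)\|^2$.

**Lemma S1.** *We have $|P|\le10m$, $|\partial_xP|\le10\eta$ and $\|\nabla_yP\|\le10\kappa\sqrt m$. If $m=1$, then $\|\nabla_yP\|\le2$. For $j\ge2$ we have $\|\nabla^jP\|\le C_j$, where $C_j$ depends only on $j$.*

*Proof.* Only one $k$ matters near a given point, so we drop it. We have $|Q|\le9m$ and $\|\nabla\chi\|\le\kappa/(4B)$, hence $|Q|\,\|\nabla\chi\|\le1$. Each of the $m$ partial derivatives $\partial Q/\partial y_i$ is at most $1+9\kappa$ in absolute value, and at most $1$ if $m=1$. Only one $b_i$ contributes to $\partial_xP$. This proves the bounds of order zero and one.

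Let $j\ge2$, and differentiate $Q$ $j$ times along a unit vector whose components along the $u_i$ are $v_i$. Put $v_0=0$. The terms in which no $b_i$ is differentiated are bounded by a constant times $\sum_i(|v_{i-1}|+|v_i|)^j\le2^j$. The other terms involve a single $i$, so they are bounded too. The same holds for $\|b\|^2$.

Finally, $\|\nabla Q\|=O(\sqrt m)$ and $\|\nabla^i\chi\|=O(m^{-i})$, uniformly in $d$. The Leibniz rule and polarization give the bound on $\nabla^jP$. ∎

**Lemma S2.** *Let $\tau=6$ if $m=1$, and $\tau=1/(4\kappa)$ if $m\ge2$. At any point where $\|\nabla_yh\|<\tau$, the functions $h$ and $h^\circ$ have the same value and the same full gradient. Moreover, $h\ge0$ everywhere.*

*Proof.* At such a point $\|y\|<\tau+\|\nabla_yP\|<B$, so $\chi=1$ nearby. If $m=1$, then $\|y\|<8$ and there are no gates, so $h=h^\circ$ nearby.

Let $m\ge2$ and drop $k$. Then
$$\frac{\partial h}{\partial y_i}=y_i-b_i\Psi(y_{i-1})\sigma'(y_i)-b_{i+1}\Psi'(y_i)\sigma(y_{i+1}),$$
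where the last term is absent for $i=m$. That term vanishes unless $y_i\in[1/4,1/2]$, and $0\le b_i\Psi\sigma'\le1$. Hence $-\tau<y_i<1+\tau$ for all $i$, and $\sigma$ is the identity near each $y_i$.

We show by induction on $i$ that $b_{i+1}>0$ implies $y_i>1/2$. If $b_{i+1}>0$, then $b_i=1$, and $\Psi(y_{i-1})=1$ by induction or by convention. If also $y_i\le1/2$, then
$$\partial h/\partial y_i\le\tfrac12-1+\kappa\tau=-\tfrac14<-\tau,$$
which is a contradiction.

So every term of $Q$ with $b_i>0$ equals $b_i(x)y_i$ near the point. If $b_i=0$, then $b_i'=0$, and the term has zero value and zero gradient in both $Q$ and $\langle b,y\rangle$. This proves the first claim.

For fixed $x$, the function $h(x,\cdot)$ is coercive. At its minimizer $\nabla_yh=0$, so $h=h^\circ\ge0$ there. ∎

In particular, $(D,0)$ is a global minimizer of $L$. Put $\xi=x-\mu D/(\mu+\lambda)$ and $\underline V(\lambda)=\min_x\{\frac\mu2(x-D)^2+\frac\lambda2x^2\}$. Then
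$$F_\lambda=\underline V(\lambda)+\tfrac{\mu+\lambda}2\xi^2+\tfrac\lambda2\|y\|^2+h,\qquad\text{so}\qquad V(\lambda)\ge\underline V(\lambda). \tag{S4}$$

**Lemma S3.** *The loss (S3) satisfies (3).*

*Proof.* Fix $\lambda>0$ and let $\Gamma=\|\nabla F_\lambda\|^2/(2\lambda)-(F_\lambda-\underline V(\lambda))$. By (S4), inequality (3) holds wherever $\Gamma\ge0$. Apply the identity
$$\frac{\|(a+\lambda)v+w\|^2}{2\lambda}-\frac{a+\lambda}2\|v\|^2=\frac{a+\lambda}{2a\lambda}\|av+w\|^2-\frac{\|w\|^2}{2a}$$
with $(a,v,w)=(\mu,\xi,\partial_xP)$ and with $(a,v,w)=(1,y,\nabla_yP)$. This gives
$$\Gamma=\frac{\mu+\lambda}{2\mu\lambda}(\mu\xi+\partial_xP)^2+\frac{1+\lambda}{2\lambda}\|\nabla_yh\|^2-E, \tag{S5}$$
where $E=P+(\partial_xP)^2/(2\mu)+\|\nabla_yP\|^2/2$. By Lemma S1 and (S2), $(\partial_xP)^2/(2\mu)\le100\eta^2m/c_0\le m$. Hence $E\le51\kappa^2m$, and $E\le13$ if $m=1$.

Every point falls into one of four cases.

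*Case 1: $x\notin(D/4,D/2)$.* Here $P=0$ and $h=h^\circ$ nearby, so $\Gamma\ge0$.

*Case 2: $x\in(D/4,D/2)$ and $\lambda\ge7\mu$.* Here $\xi\ge D/8\ge2W$, and $\mu W\ge c_0\ell/2\ge|\partial_xP|$. The first term of (S5) is at least $\mu W^2/2\ge c_0\ell^2m/4>51\kappa^2m$. So $\Gamma>0$.

*Case 3: $\lambda<7\mu$ and $\|\nabla_yh\|\ge\tau$.* If $m=1$, the second term of (S5) exceeds $18$. If $m\ge2$, it is at least $\tau^2/(14\mu)\ge m/(224\kappa^2c_0)>51\kappa^2m$. So $\Gamma>0$.

*Case 4: $\lambda<7\mu$ and $\|\nabla_yh\|<\tau$.* Let $F^\circ$ be $F_\lambda$ with $h$ replaced by $h^\circ$. By Lemma S2, $F^\circ$ and $F_\lambda$ have the same value and gradient at this point.

A global minimizer of $F_\lambda$ has $\Gamma\le0$, so it belongs to Case 1 or Case 4. In either case $F_\lambda=F^\circ$ there, so $V(\lambda)\ge\min F^\circ$. It therefore suffices to prove $\|\nabla F^\circ\|^2\ge2\lambda(F^\circ-\min F^\circ)$ for $\lambda<7\mu$.

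With $v=y-b(x)/(1+\lambda)$, we have
$$F^\circ=\varphi(x)+\tfrac{1+\lambda}2\|v\|^2,\qquad\varphi=\underline V(\lambda)+\tfrac{\mu+\lambda}2\xi^2+\tfrac{\lambda}{2(1+\lambda)}\|b\|^2.$$
By (S1), $\varphi''\ge\lambda(1+\frac17-\frac1{56})=\frac98\lambda$. Hence $\frac89\varphi'^2\ge2\lambda(\varphi-\min\varphi)$. Using $(s-t)^2\ge\frac89s^2-8t^2$ and $8\eta^2\le1$, we get
$$
\begin{aligned}
\|\nabla F^\circ\|^2&=(\varphi'-\langle v,b'\rangle)^2+(1+\lambda)^2\|v\|^2\\
&\ge\tfrac89\varphi'^2+\lambda(1+\lambda)\|v\|^2\ \ge\ 2\lambda(F^\circ-\min F^\circ).\qquad∎
\end{aligned}
$$

Let $\nu_k=\mu(D/x_k-1)\in[\mu,3\mu]$. This is the weight at which $\xi=x-x_k$. Put $\delta=1/(16(1+3\mu))$ and $c_1=c_0/20$.

**Lemma S4.** *Let $0\le j\le m/2$ be an integer. If $\chi(y)|y_{k,i}|\le\delta$ for all $i>j$, then $F_{\nu_k}(x,y)-V(\nu_k)\ge c_1/\mu$ for every $x$.*

*Proof.* Write $\lambda=\nu_k$. At the point $(x_k,b(x_k)/(1+\lambda))$ we have $h=h^\circ$. Indeed, either $m=1$, or $\lambda\le1$ and all gates of chain $k$ equal one. Thus
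$$V(\lambda)\le\underline V(\lambda)+\frac{m\lambda}{2(1+\lambda)}.$$
If $|\xi|\ge W$, then (S4) and $W^2\ge m$ show that the gap is at least $\mu W^2/2\ge c_0^2\ell^2/(8\mu)\ge c_1/\mu$.

If $|\xi|<W$, then $b_{k,i}(x)=1$ for all $i$. At $x'=x_k+(2m-j)\ell$, the first $j$ coefficients equal one and the rest vanish. Since $h(x',y)\ge0$,
$$h(x,y)=h(x',y)+\sum_{i>j}\Big(\tfrac12-\chi(y)\Psi(y_{k,i-1})\sigma(y_{k,i})\Big)\ge(m-j)(\tfrac12-\delta).$$
Now use (S4) and (S2). For $m=1$, the gap is at least $\frac1{2(1+\lambda)}-\delta\ge\frac1{4(1+3\mu)}\ge c_1/\mu$. For $m\ge2$, it is at least $\frac{7m}{32}-\frac{3c_0}2\ge\frac m8\ge c_1/\mu$. ∎

**Lemma S5.** *Let $d\ge M+80M^2B^2/\delta^2$, and let $(u_{k,i})$ be a uniformly random orthonormal frame. Suppose that an algorithm makes at most $M/2$ queries, each returning all derivatives of $L$. With probability at least $9/10$, its output satisfies $F_{\nu_k}(\tilde\theta(\nu_k))-V(\nu_k)\ge c_1/\mu$ for some $k$.*

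*Proof.* Condition on the random seed of the algorithm and run it against the following simulated oracle. On transcripts that no true loss produces, define the algorithm arbitrarily within its budget.

Keep counters $j_1,\dots,j_K$, initially zero, and call $u_{k,i}$ *revealed* if $i\le j_k$. On a query $(x,y)$, take the first nearest center $x_k$ and increase $j_k$ by one, unless it already equals $m$. Then answer using (S3), after deleting from $Q$ every term whose vector $u_{k,i}$ is still unrevealed. The answer depends only on revealed vectors, because $\|b\|^2$ does not depend on the frame.

At the end $\sum_kj_k\le Km/2$. Take the first $k$ with $j_k\le m/2$, and regard $\tilde\theta(\nu_k)$ as one more point. There are at most $2M$ points in all.

Each point, and each choice of which vector to reveal, is determined by the vectors revealed earlier. Given those vectors, the others form a uniform frame in their orthogonal complement, which has dimension at least $d-M$. So for a point with $\|y\|\le2B$, and a vector $u$ not yet revealed when that point is chosen, Chebyshev's inequality gives
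$$\Pr(|\langle u,y\rangle|>\delta)\le\frac{4B^2}{\delta^2(d-M)}.$$
By a union bound over at most $2M^2$ pairs, with probability at least $9/10$ none of these events occurs.

In that case all simulated answers are correct. If $\|y\|>2B$, then $\chi=0$ near the query. Otherwise, terms from the other windows vanish near $x$. A deleted term from the nearest window contains the gate $\Psi(y_{k,i-1})$, and $u_{k,i-1}$ was unrevealed before the query. As $\delta<1/4$, this gate vanishes near $y$.

The simulated run is therefore the true run, and Lemma S4 applies to the last point. ∎

## 2 Proof of Theorem 1

Fix an absolute constant $C_*\ge1$ with $\sqrt{c_1C_*/5}\ge20c_0\ell$. Set
$$\Lambda=\max\{\lambda_{\min},C_*\epsilon/R^2\},\qquad g=\sqrt{5\Lambda\epsilon/c_1},\qquad a=\big(2(1+C_{q+1})g/H\big)^{1/q}.$$
Then $\lambda_*\le\Lambda\le C_*\lambda_*$, and $\Lambda\le1$ if $c\le1/C_*$. Take the random loss $L$ of Lemma S5 with $D=R/a$ and $\mu=\Lambda a/g$, and define
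$$\hat L(\theta)=ga\,L(\theta/a).$$

*The construction is defined.* We have $D\ge c'\mathcal N$, with $c'>0$ depending only on $q$. Thus $D\ge20\ell$ if $C$ is large. Also $D\mu=R\sqrt{c_1\Lambda/(5\epsilon)}\ge20c_0\ell$. Together these give $D\ge20m\ell$. Hence $K\ge1$ and
$$M\ge D/(40\ell)\ge c'\mathcal N/(40\ell).$$

*The loss is in the class.* The regularized objectives satisfy $\hat F_{\lambda g/a}(\theta)=ga\,F_\lambda(\theta/a)$. This scaling preserves (3), so Lemma S3 applies. The point $(R,0)$ minimizes $\hat L$.

For $q\ge2$, Lemma S1 gives $\|\nabla^{q+1}\hat L\|\le ga^{-q}C_{q+1}\le H$. For $q=1$, it gives
$$\|\nabla^2\hat L\|\le(g/a)(\mu+1+C_2)=\Lambda+H/2.$$
In this case $HR^2/\epsilon\ge\mathcal N\ge C$ and $\lambda_{\min}\le H/2$. So $\Lambda\le H/2$ once $C\ge2C_*$.

*The algorithm fails.* For small $c$ we have $c\mathcal N\le M/2$. By Lemma S5, with probability at least $9/10$ there is a weight $\lambda=\nu_kg/a\in[\Lambda,3\Lambda]$ at which the gap is at least $ga\,c_1/\mu=5\epsilon$. Since $\lambda_{\min}\le\lambda\le3$, this violates (4). ∎

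## 3 Proof of Theorem 2

**Accuracy.** We maintain the invariant $\|\nabla F_{\lambda_k}(\theta_k)\|\le\gamma(\lambda_k)$, which holds for $k=0$. Given the invariant at $k$, line 2 ensures $\|\nabla F_\lambda(\theta_k)\|\le2\gamma(\lambda_k)$ for $\lambda\in[\lambda_{k+1},\lambda_k]$. For these $\lambda$, (3) gives
$$F_\lambda(\theta_k)-V(\lambda)\le\lambda_k\epsilon/(2\lambda)\le\epsilon. \tag{S6}$$

Consider line 3 at $\lambda=\lambda_{k+1}$, and write $\gamma=\gamma(\lambda)$ and $r=r(\lambda)$. On the ball of radius $r$ about $z$, Taylor's theorem gives $\|\nabla L-\nabla T_z\|\le Hr^q=\gamma/4$. The old point $\theta$ is feasible in (b), so the new point $\theta^+$ satisfies
$$F_\lambda(\theta)-F_\lambda(\theta^+)\ge(\gamma/2-\gamma/4)\|\theta^+-\theta\|.$$
By (S6), the total distance travelled at this grid point is at most $4\epsilon/\gamma$. Every pass other than the first and last moves a distance exactly $r$, so the loop ends.

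The last point is an interior minimizer in (b). There the gradient of $T_z(v)+\frac\lambda2\|v\|^2$ has norm at most $\gamma/2$. Hence $\|\nabla F_\lambda\|\le3\gamma/4$, which restores the invariant.

For $\lambda\ge\lambda_0$, the gap at $0$ is at most $G^2/(2\lambda)\le\epsilon/8$. At $\lambda_*$, the gap at $\theta_N$ is at most $\epsilon/8$. Weights $\lambda<\lambda_*$ matter only if $\lambda_*=\epsilon/R^2$, and then
$$F_\lambda(\theta_N)-V(\lambda)\le F_{\lambda_*}(\theta_N)-\min L\le\epsilon/8+\lambda_*R^2/2\le\epsilon.$$
Together with (S6), this proves (4) once we know that $N$ is finite.

**Number of grid points.** If $\lambda_0=\lambda_*$, then $N=0$ and only one query is made. So assume $\lambda_0=4G^2/\epsilon>\lambda_*$. Let $\theta$ have gap at most $\epsilon$ at some $\lambda\in[\lambda_*,\lambda_0]$, as all iterates do. From $V(\lambda)\le\min L+\lambda R^2/2$ we get $\|\theta\|^2\le R^2+2\epsilon/\lambda\le3R^2$. Applying (3) at the origin with weight $\lambda/2$, we also get
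$$\tfrac\lambda4\|\theta\|^2=F_\lambda(\theta)-F_{\lambda/2}(\theta)\le(L(0)+\epsilon)-(L(0)-G^2/\lambda)\le5G^2/\lambda.$$
So $\|\theta\|\le\min\{2R,5G/\lambda\}$.

For $j\ge0$ let $\Lambda_j=2^j\lambda_*$, and let $n_j$ count the indices $k\ge1$ with $\lambda_k$ in the block $[\Lambda_j,2\Lambda_j)$. Two consecutive weights in a block differ by $\gamma(\lambda_k)/\|\theta_k\|$, unless the second is $\lambda_*$. Therefore
$$n_j\le2+2\sqrt{\Lambda_j/\epsilon}\,\min\{2R,5G/\Lambda_j\}.$$
A nonempty block has $\epsilon/R^2\le\Lambda_j\le4G^2/\epsilon$, so
$$n_j\le\min\Big\{6R\sqrt{\Lambda_j/\epsilon},\ 14G/\sqrt{\Lambda_j\epsilon}\Big\}. \tag{S7}$$
Summing the two geometric series on either side of $\Lambda_j=G/R$ gives $N\le70\sqrt{GR/\epsilon}$.

**Number of queries.** In block $j$ the iterates travel at most $n_j\cdot4\epsilon/\gamma(\Lambda_j)\le48R$. Between consecutive queries in that block they travel at least $r(\Lambda_j)$. So the block has at most $1+48R/r(\Lambda_j)$ queries.

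If it has any query, then $r(\Lambda_j)\le4R$, since $\theta$ and $z$ both have norm at most $2R$. The block thus has at most
$$52R/r(\Lambda_j)=52\cdot8^{1/q}\,2^{-j/(2q)}\mathcal N$$
queries. Summing over $j$ and adding the initial query proves the bound.

**Gradient descent.** The stopping rule enforces the invariant, so (4), (S6) and (S7) still hold. Each step costs one query and lowers $F_\lambda$ by at least $\gamma(\lambda)^2/(2(H+\lambda))$. By (S6), a grid point takes at most $8(1+H/\lambda)$ steps. By (S7), the total is at most
$$8N+48\,\mathcal N\sum_{j\ge0}2^{-j/2}.$$
Finally, $G\le HR$ and $\lambda_*\le H$ give $N\le70R\sqrt{H/\epsilon}\le70\,\mathcal N$. ∎

## 4 Proof of Theorem 3

**Construction.** Write $\theta=(x,y,z)\in\mathbb R^3$. Let $A=\operatorname{diag}(1,3,2)$ and
$$L_0(\theta)=\tfrac12\theta^\top A\theta-x-y-\beta z,$$
where $\beta\in(0,1)$ is a small absolute constant chosen below. The solution path is
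$$\theta_\lambda=\Big(\frac1{1+\lambda},\ \frac1{3+\lambda},\ \frac\beta{2+\lambda}\Big),\qquad\|\theta_\lambda\|\le\frac2{1+\lambda}.$$
It lies in the cone $\mathcal C=\{x/4\le y\le x,\ |z|\le x\}$ and satisfies $z=2\beta xy/(x+y)$.

Using a cutoff on the unit sphere, choose $\omega$ positively homogeneous of degree one, smooth off the origin, and equal to $2xy/(x+y)$ on $\mathcal C\setminus\{0\}$. Let $\zeta(\theta)=1-S(8\|\theta\|-1)$. Let $C_0\ge1$ be a Lipschitz constant of both functions $\zeta\pm\omega$. It does not depend on $\beta$. Define
$$\psi_\pm=\pm(z-\beta\omega)-\beta\zeta,\qquad\phi(s)=\int_0^sS,\qquad p=\phi(\psi_+)+\phi(\psi_-),$$
and let $L=L_0+Tp$ with $T>0$. We take $\beta C_0\le1/2$, so that $\psi_\pm$ is $2$-Lipschitz and $\pm\partial_z\psi_\pm\ge1/2$.

The function $p$ is nonnegative and vanishes near the origin. It is therefore smooth, with bounded derivatives of every positive order. It also vanishes on the path, where $\psi_\pm=-\beta\zeta\le0$. Hence $L$ and $L_0$ have the same path, optimal values, minimizer and gradient at the origin. This gives properties 1 and 2, apart from (3).

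**The PL inequality.** Where $p=0$, also $\nabla p=0$, and (3) follows from the convexity of $L_0$. Elsewhere exactly one of $\psi_\pm$ is positive, since their sum is nonpositive. Call it $\psi$, and put
$$\Delta=\theta-\theta_\lambda,\qquad s=\max\{0,\ \psi(\theta)-\langle\nabla\psi(\theta),\Delta\rangle\}.$$

We bound $s$ in two ways. The function $\psi$ differs from a linear function by a $\beta C_0$-Lipschitz one, and $\psi(\theta_\lambda)\le0$. Hence $s\le2\beta C_0\|\Delta\|$. Next, homogeneity of $\omega$ and $\langle\nabla\zeta,\theta\rangle\le0\le\zeta$ give $\langle\nabla\psi(\theta),\theta\rangle\ge\psi(\theta)$. Hence $s\le|\langle\nabla\psi(\theta),\theta_\lambda\rangle|\le3\beta C_0/(1+\lambda)$.

Let $e=(0,0,\pm2s)$, with the sign that defines $\psi$, and let $X=\Delta+e$. Then
$$\langle\nabla\psi,X\rangle\ge\psi,\qquad\|e\|\le6\beta C_0\min\{\|\Delta\|,\ 1/(1+\lambda)\}.$$
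Since $\phi$ is convex and nondecreasing with $\phi(0)=0$, we have $\langle\nabla p,X\rangle\ge\phi'(\psi)\psi\ge p$. Also $\|\nabla F_\lambda\|^2/(2\lambda)\ge\langle\nabla F_\lambda,X\rangle-\frac\lambda2\|X\|^2$. Expanding the quadratic part gives
$$
\begin{aligned}
\frac{\|\nabla F_\lambda\|^2}{2\lambda}-(F_\lambda-V(\lambda))&\ge\tfrac12\Delta^\top A\Delta+\langle A\Delta,e\rangle-\tfrac\lambda2\|e\|^2\\
&\ge(\tfrac12-18\beta C_0)\|\Delta\|^2-\tfrac\lambda2\|e\|^2.
\end{aligned}\tag{S8}
$$

If $\lambda\le15$, then $\lambda\|e\|^2\le540\beta^2C_0^2\|\Delta\|^2$. If $\lambda>15$, then $\|\theta_\lambda\|\le1/8$, so $\psi(\theta_\lambda)=-\beta$ and $\|\Delta\|\ge\beta/2$. In that case
$$\lambda\|e\|^2\le36\beta^2C_0^2\|\Delta\|\le72\beta C_0^2\|\Delta\|^2.$$
We fix $\beta$ so small that (S8) is nonnegative in both cases. Then (3) holds for every $T$.

**The number of segments.** The arc $\{\theta_\lambda:1\le\lambda\le2\}$ lies in the open set $U=\operatorname{int}\mathcal C\cap\{\|\theta\|>1/4\}$. The ratio $y/x$ equals $1/2$ at one end of the arc and $3/5$ at the other. Choose $\epsilon_0$ so small that

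- the closed $\sqrt{2\epsilon_0}$-neighborhood of the arc lies in $U$, and
- $y/x$ takes disjoint sets of values on the closed balls of that radius about the two ends.

Fix $n$. Suppose that, for arbitrarily large $T$, some $\epsilon_0$-path traces a polygonal line with at most $n$ segments over $[1,2]$. By (4) and strong convexity of the quadratic part,
$$\|\tilde\theta(\lambda)-\theta_\lambda\|^2\le2\epsilon_0,\qquad p(\tilde\theta(\lambda))\le3\epsilon_0/T\qquad(1\le\lambda\le2).$$
Let $T\to\infty$ along a subsequence on which the vertices converge. The limiting polygonal line lies in $U$, and $p=0$ on it. Since $\zeta=0$ on $U$, it lies on the surface $z=2\beta xy/(x+y)$.

On each of its segments, $xy/(x+y)=x-x^2/w$ must then be affine, where $w=x+y>0$. Along a segment,
$$(x^2/w)''=2(x'w-xw')^2/w^3.$$
So $x/w$, and with it $y/x$, is constant on every segment. The two ends of the polygonal line then have the same ratio $y/x$, contrary to the choice of $\epsilon_0$. Property 3 therefore holds for all sufficiently large $T$. ∎
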